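# Limited shrinkage thresholding turns every constant-factor sparse solver into a Lipschitz decoder when $\delta_{2s}<1$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Limited shrinkage thresholding operator; Lipschitz decoder; Restricted isometry; Low-rank recovery

## Abstract

Solvers for $\ell_0$-constrained least squares return answers that depend on the initial point and can jump under small changes of the data. We show that both defects can be removed afterwards. We assume that the residual found is within a known factor $C\ge2$ of the optimum, and that the sensing matrix has a finite restricted condition number $\kappa$ of order $2s$. The second assumption is necessary for recovering all $s$-sparse vectors. We construct one decoder that is exact on $s$-sparse vectors and globally Lipschitz with constant $(C\kappa)^{O(\kappa)}$. Limited shrinkage thresholding evaluates it from any such approximate solution, at a linear rate independent of the sparsity and the dimensions. The construction also covers low-rank matrices, with exponent $O(\kappa^2)$. The exponential loss is unavoidable for vectors: if $s\ge\kappa\ge125$, every deterministic post-processing that uses at most $s/\kappa$ matrix–vector products and is independent of the solver amplifies noise by at least $C^{\kappa/50}$ in the worst case.

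## 1. Introduction

Compressed sensing [2,3] recovers a sparse signal $z$ from measurements $y=Az+e$. When the sparsity level $s$ is known, the basic model is

$$d(y)=\min_x\ \|y-Ax\|\quad s.t.\quad \|x\|_0\le s.\tag{1}$$

We call $\hat x$ a *$C$-approximate solution* if $\|\hat x\|_0\le s$ and $\|y-A\hat x\|\le C\,d(y)$. Methods for (1), such as iterative hard thresholding [4], are discontinuous in $y$ and sensitive to the initial point. To improve stability, Li and Wang [1] combined ADMM with the limited shrinkage thresholding (LST) operators of Hu, Hu and Yang [5]. Their analysis concerns convergence to stationary points. It leaves open whether different runs reach the same point, and how that point depends on $y$. This paper asks how much stability limited shrinkage can provide.

There are two notions of stability. A decoder $D$ is *robust* if $\|D(Az+e)-z\|\le B\|e\|$ for all $s$-sparse $z$ and all $e$. This is the usual guarantee, and it allows jumps as large as the noise. The stronger requirement is that $D(Az)=z$ and that $D$ be *Lipschitz* on the whole data space. Either notion forces, after rescaling $A$,

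$$\kappa^{-1}\|h\|^2\le\|Ah\|^2\le\|h\|^2\qquad\text{whenever }\|h\|_0\le2s,\tag{2}$$

for some finite $\kappa$. This is the restricted isometry condition $\delta_{2s}<1$, with $\kappa=(1+\delta_{2s})/(1-\delta_{2s})$.

Lipschitz decoders were studied by Wu and Verdú [6] and by Cohen, DeVore, Petrova and Wojtaszczyk [7]. Under (2), Kirszbraun's extension theorem gives one with constant $\sqrt\kappa$, but gives no efficient way to evaluate it. Local Lipschitz bounds are known for the LASSO [8]. However, $\ell_1$ minimization and the LASSO can fail to recover the signal once $\delta_{2s}>1/\sqrt2$ [9–11].

The closest algorithmic work concerns the minimax concave penalty (MCP). It includes uniqueness of sparse local solutions [12,13] and continuation methods with sparse iterates [14,15]. For general signals, the computational guarantees in [12,14,15] need restricted eigenvalue bounds at an order growing at least like $\kappa s$. They therefore do not cover the whole range (2).

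We show that, throughout this range, Lipschitz decoding reduces to robust decoding. The contributions are as follows.

1. Under (2) and for each $C\ge2$, we construct a decoder $D$ that is exact on $s$-sparse vectors, has $2s$-sparse values, and is Lipschitz with constant $(C\kappa)^{O(\kappa)}$.
2. From any $C$-approximate solution, an LST algorithm computes $D(y)$ to accuracy $\varepsilon d(y)$ with $O(\kappa^3\log(C\kappa)+\kappa^2\log(1/\varepsilon))$ products with $A$ and $A^T$. The limit does not depend on the solver, its initial point or its random choices. The solver need only succeed on the given $y$.
3. For matrices of rank at most $s$, the analogous results hold under $\delta_{2s}<1$, with Lipschitz constant $(C\kappa)^{O(\kappa^2)}$. Under the condition of order $3s$, the exponent is again $O(\kappa)$.
4. For vectors, with $C\ge\kappa\ge125$ and $s$ large, the optimal error constant is $C^{\Theta(\kappa)}$ among deterministic, solver-independent post-processings that use at most $s/\kappa$ products.

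The main idea is a gap in the magnitudes of the signal. MCP does not bias large entries, so only entries near the threshold cause difficulty, as was exploited in [15,16]. For every signal, one of $O(\kappa)$ widely spaced thresholds has only a small multiple of $s/\kappa$ entries near it. At that threshold there is a distinguished stationary point. We detect such thresholds by a Lipschitz test that does not depend on the solver, and combine the stationary points by a Whitney-type partition of unity.

Section 2 collects preliminaries, and Section 3 studies stationary points. Section 4 gives the algorithm and the main theorem. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Some preliminaries

Signals are real vectors or real matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The linear map $A$ takes values in $\mathbb R^m$ and has adjoint $A^T$.

For a vector, $\sigma(x)$ lists the moduli $|x_i|$ in their original order. For a matrix, it lists the singular values in decreasing order. Put
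$$S(x)=\{i:\sigma_i(x)>0\},\qquad \|x\|_0=|S(x)|,\qquad \Sigma_k=\{x:\|x\|_0\le k\}.$$
Let $\mathbb H_sx$ be a nearest point of $\Sigma_s$ to $x$. The function $\rho(x)=\|x-\mathbb H_sx\|$ is 1-Lipschitz. Thresholding functions act on the entries of a vector and on the singular values of a matrix.

For all $x,x',v,w$ and $\nu>0$,

$$\|\sigma(x)-\sigma(x')\|\le\|x-x'\|,\tag{3}$$

$$\#\{i\notin S(v):\sigma_i(x+w)>\nu\}\le\#\{i\notin S(v):\sigma_i(x)>\tfrac\nu2\}+\#\{i:\sigma_i(w)>\tfrac\nu2\}.\tag{4}$$

Both are immediate for vectors. For matrices, (3) is Mirsky's inequality, and (4) follows from Weyl's inequality $\sigma_{i+j+1}(x+w)\le\sigma_{i+1}(x)+\sigma_{j+1}(w)$; see [17].

**Assumption 1.** There are real numbers $\kappa\ge1$ and $0<p\le s$ such that
$$\kappa^{-1}\|x-x'\|^2\le\|A(x-x')\|^2\le\|x-x'\|^2\tag{5}$$
whenever $x,x'\in\Sigma_s$ or $|S(x)\cup S(x')|\le s+p$.

**Lemma 1.**

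1. *For vectors, (2) gives Assumption 1 with $p=s$.*
2. *For matrices, (2) with $3s$ in place of $2s$ gives Assumption 1 with $p=s/2$.*
3. *For matrices, if (2) holds with constant $\kappa_0$, then $0.8A$ satisfies Assumption 1 with $\kappa=4\kappa_0$ and $p=s/(16\kappa_0)$.*

**Proof.** The first two parts follow from the definitions. For the third, let $h$ have rank at most $2s+2p$. Put $h_1=\mathbb H_{2s}h$ and $h_2=h-h_1$. Then $\|h_2\|^2\le(p/s)\|h\|^2$ and $\|h_1\|^2\ge\frac{15}{16}\|h\|^2$. Applying (2) to both parts gives $0.7\kappa_0^{-1/2}\|h\|\le\|Ah\|\le1.25\|h\|$. □

Assumption 1 is in force through Section 4. It implies that the minimum in (1) is attained.

**Lemma 2.** *If $\tau>0$ and $\|r\|^2<s\tau^2$, then $\#\{i:\sigma_i(A^Tr)\ge\tau\}\le\|r\|^2/\tau^2$.*

**Proof.** For $u=\mathbb H_s(A^Tr)$ we have $\|u\|^2=\langle Au,r\rangle\le\|u\|\|r\|$, so $\|u\|\le\|r\|$. Hence fewer than $s$ of the values reach $\tau$, and their squares sum to at most $\|r\|^2$. □

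We use the MCP [12] with concavity $1/(2\kappa)$ and its proximal map:
$$\phi_\lambda(a)=\int_0^{|a|}\Big(\lambda-\frac{u}{2\kappa}\Big)_+du,\qquad
\mathbb{LT}_\lambda(a)=\operatorname{sign}(a)\min\Big\{|a|,\frac{(|a|-\lambda)_+}{1-1/(2\kappa)}\Big\}.$$
This is an LST operator in the sense of [5]: it vanishes exactly on $[-\lambda,\lambda]$, and $|\mathbb{LT}_\lambda(a)-a|\le\lambda$. Define
$$\Phi_\lambda(x)=\sum_i\phi_\lambda(\sigma_i(x)),\qquad P_\lambda(x)=\tfrac12\|y-Ax\|^2+\Phi_\lambda(x),$$
$$T_\lambda(x)=\mathbb{LT}_\lambda\big(x+A^T(y-Ax)\big).$$

The function $\Phi_\lambda+\|\cdot\|^2/(4\kappa)$ is convex. For matrices, this holds because an even convex function summed over the singular values is convex [18]. By (3), $\mathbb{LT}_\lambda$ is the proximal map of $\Phi_\lambda$. Therefore $T_\lambda(x)$ is the unique minimizer of
$$u\mapsto P_\lambda(u)+\tfrac12\|u-x\|^2-\tfrac12\|A(u-x)\|^2.\tag{6}$$

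Finally, fix $C\ge2$ and set
$$\omega=\frac{\kappa s}{p},\quad \theta=2^{-16},\quad \ell=15+\lceil\log_2(C\omega)\rceil,\quad Q=2^{\ell+1}\kappa,\quad M=\lceil2^{28}\omega\rceil.$$
Thus $2^{16}C\omega\kappa\le Q\le2^{17}C\omega\kappa$. The numerical constants are not optimized.

## 3. Optimality conditions

**Definition 1.** A point $x$ is *LT-stationary* at level $\lambda$ if $T_\lambda(x)=x$.

This is the notion of [1] without truncation. By convexity, an LT-stationary point satisfies, for all $u$,
$$\Phi_\lambda(u)\ge\Phi_\lambda(x)+\langle y-Ax,A(u-x)\rangle-\frac{\|u-x\|^2}{4\kappa}.\tag{7}$$

There may be many such points, and the following quantity selects one. Let
$$\psi(a)=\min\{a,\ \kappa,\ \kappa(2-a/Q)_+^2\},\qquad a\ge0.$$
This function is 1-Lipschitz. It equals $a$ on $[0,\kappa]$, equals $\kappa$ on $[\kappa,Q]$, and vanishes on $[2Q,\infty)$.

**Definition 2.** The *defect* of $v$ at level $\lambda$ is
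$$E_\lambda(v;y)=\frac{\|y-Av\|^2}{\lambda^2}+\frac{\rho(v)^2}{\kappa\lambda^2}+\Gamma_\lambda(v),\qquad\Gamma_\lambda(v)=\sum_i\psi\Big(\frac{\sigma_i(v)}{\lambda}\Big).$$
We call $v$ a *witness* if $\|v\|_0\le s+p/4$ and $E_\lambda(v;y)\le\theta p$. The level $\lambda$ is *regular* for $y$ if it has a witness.

A point of small defect is close to every approximate solution.

**Lemma 3.** *Let $\|v\|_0\le s+p$ and $E=E_\lambda(v;y)$. Then*
$$d(y)\le\|y-A\mathbb H_sv\|\le2\lambda\sqrt{\kappa E},\tag{8}$$
$$\|v-z\|\le3\kappa\lambda\sqrt E+\sqrt\kappa\,\|y-Az\|\qquad(z\in\Sigma_s).\tag{9}$$
*Every $C$-approximate solution $\hat x$ satisfies $\|v-\hat x\|\le5C\kappa\lambda\sqrt E$.*

**Proof.** By (5), $\|y-A\mathbb H_sv\|\le\|y-Av\|+\rho(v)$, which gives (8). Next,
$$\|v-z\|\le\rho(v)+\sqrt\kappa\,\big(\|y-A\mathbb H_sv\|+\|y-Az\|\big),$$
which gives (9). For the last claim, take $z=\hat x$ and use (8). □

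**Lemma 4.** *Let $\beta=2^{-9}$. Let $x$ and $x'$ be LT-stationary at level $\lambda$ for the data $y$ and $y'$, each with defect at most $\beta p$. Then $\|x\|_0\le s+4E_\lambda(x;y)$. If $\|y-y'\|\le\lambda\sqrt{\beta p}$, then*
$$|S(x)\cup S(x')|\le s+p,\qquad\|x-x'\|\le2\sqrt\kappa\,\|y-y'\|.$$
*In particular, each $y$ has at most one such point at level $\lambda$.*

**Proof.** Put $w=A^T(y-Ax)$, so that $x=\mathbb{LT}_\lambda(x+w)$. Each index with $0<\sigma_i(x)\le\kappa\lambda$ contributes an entry $\lambda-\sigma_i(x)/(2\kappa)\ge\lambda/2$ to $\sigma(w)$. By Lemma 2 there are at most $4\|y-Ax\|^2/\lambda^2$ such indices. At most $s+\rho(x)^2/(\kappa\lambda)^2$ indices have $\sigma_i(x)>\kappa\lambda$. This proves the first claim.

Apply (9) with $v=x$ and $z=\mathbb H_sx'$, and apply (8) to $x'$. Adding $\rho(x')$ gives
$$\|x-x'\|\le7\kappa\lambda\sqrt{\beta p}.$$
In $S(x')\setminus S(x)$, at most $4\beta p$ indices have $\sigma_i(x')\le\kappa\lambda$. By (3), at most $49\beta p$ have a larger value. Hence
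$$|S(x)\cup S(x')|\le s+57\beta p\le s+p.$$

Thus (5) applies to $h=x-x'$. Adding the two inequalities (7) yields
$$\langle y-y',Ah\rangle\ge\|Ah\|^2-\frac{\|h\|^2}{2\kappa}\ge\tfrac12\|Ah\|^2.$$
So $\|Ah\|\le2\|y-y'\|$, and (5) finishes the proof. □

The next lemma describes the objective near a witness, over a whole range of levels.

**Lemma 5.** *Let $v$ be a witness at level $\lambda$, with defect $E$, and let $\lambda\le\nu\le2^\ell\lambda$. Put $K=\{i:\sigma_i(v)\le\kappa\lambda\}$ and*
$$N_\nu(x)=\frac{\|A(x-v)\|^2}{\nu^2}+\frac1\nu\sum_{i\in K}|\sigma_i(x)-\sigma_i(v)|.$$
*If $|S(x)\setminus S(v)|\le p/5$, then*
$$\tfrac18N_\nu(x)-2E\le\frac{P_\nu(x)-P_\nu(v)}{\nu^2}\le N_\nu(x)+2E.\tag{10}$$

**Proof.** Write $h=x-v$, $a=\sigma(v)$, $u=\sigma(x)-a$ and $\psi_i=\psi(a_i/\lambda)$. Put $f_i=\phi_\nu(a_i+u_i)-\phi_\nu(a_i)$. On $[0,\infty)$, the function $\phi_\nu$ is concave and has a $1/(2\kappa)$-Lipschitz derivative. Hence
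$$\phi_\nu'(a_i)u_i-\frac{u_i^2}{4\kappa}\le f_i\le\phi_\nu'(a_i)u_i.$$
There are three cases.

- If $i\in K$, then $\nu/2\le\phi'_\nu(a_i)\le\nu$, $u_i\ge|u_i|-2a_i$ and $a_i\le\nu\psi_i$. So $\frac\nu2|u_i|-2\nu^2\psi_i-u_i^2/(4\kappa)\le f_i\le\nu|u_i|$.
- If $\kappa\lambda<a_i\le Q\lambda$, then $\psi_i=\kappa$. So $|f_i|\le\nu|u_i|\le\nu^2\psi_i+u_i^2/(4\kappa)$.
- If $a_i>Q\lambda$, then $a_i\ge2\kappa\nu$ and $\phi_\nu'(a_i)=0$. So $-u_i^2/(4\kappa)\le f_i\le0$.

By (3) and (5), $\|u\|^2/(4\kappa)\le\frac14\|Ah\|^2$. With $r=y-Av$, the quadratic term changes by $\frac12\|Ah\|^2-\langle r,Ah\rangle$, where
$$|\langle r,Ah\rangle|\le\tfrac18\|Ah\|^2+2\|r\|^2.$$
Summing these bounds and using $\|r\|^2+\nu^2\sum_i\psi_i\le\nu^2E$ gives (10). □

## 4. Limited shrinkage thresholding stabilization algorithm

### 4.1. Algorithm description

The algorithm uses the levels $\lambda_j=Q^j/\sqrt s$, $j\in\mathbb Z$, and the cutoff
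$$\chi(E)=\min\Big\{1,\Big(2-\frac{4E}{\theta p}\Big)_+\Big\}.$$

Its last operation is $\mathbb S(x)$, the soft thresholding of $x$ at level $\rho(x)/\sqrt p$. The map $\mathbb S$ fixes $\Sigma_s$. Its values lie in $\Sigma_{s+p}$, since fewer than $p$ values outside the largest $s$ can exceed this level. Soft thresholding at a fixed level is nonexpansive, and raising the level by $\tau$ moves $\mathbb S(x)$ by at most $\tau\sqrt{s+p}$. Hence $\mathbb S$ has Lipschitz constant at most
$$1+\sqrt{(s+p)/p}\le3\sqrt{s/p}\le Q/\kappa.$$

> **Algorithm 1.** LST stabilization
>
> **Input:** data $y$, a $C$-approximate solution $\hat x$, and an integer $t\ge0$.
>
> Put $\hat d=\|y-A\hat x\|$. If $\hat d=0$, return $\hat x$. Otherwise set $j_0=\lfloor\log_Q\hat d\rfloor$ and $b=\hat x$.
>
> **for** $j=j_0+M+1,\ j_0+M,\ \dots,\ j_0$ **do**
>
> **Step 1:** Set $\lambda=\lambda_j$ and $x=\mathbb{LT}_{5C\kappa\lambda}(\hat x)$.
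>
> **Step 2:** For $k=\ell,\dots,1$, repeat $x\leftarrow T_{2^k\lambda}(x)$ exactly $\lceil15\kappa\rceil$ times.
>
> **Step 3:** Repeat $x\leftarrow T_\lambda(x)$ exactly $t$ times. Call the result $\tilde x_j$.
>
> **Step 4:** Set $\tilde g_j=\chi(E_\lambda(\tilde x_j;y))$ if $\|\tilde x_j\|_0\le s+p/4$, and $\tilde g_j=0$ otherwise. Update $b\leftarrow(1-\tilde g_j)b+\tilde g_j\tilde x_j$.
>
> **end for**
>
> **Output:** $\mathbb S(b)$.

### 4.2. Convergence analysis

At a regular level, Steps 1–3 converge to a point that does not depend on $\hat x$. The proof follows the continuation arguments of [14,15], with a witness in place of the true signal. The algorithm does not need to know the witness.

**Proposition 1.** *Let $v$ be a witness at level $\lambda$. There is exactly one LT-stationary point $x_\lambda(y)$ with defect at most $2^{-9}p$, and*
$$E_\lambda(x_\lambda(y);y)\le82\,E_\lambda(v;y).\tag{11}$$
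*From every $C$-approximate solution, Steps 1–3 produce a point $\tilde x$ with*
$$\|\tilde x-x_\lambda(y)\|\le\lambda\sqrt{\kappa s}\;e^{-t/(6\kappa)}.\tag{12}$$
*Both $S(\tilde x)\setminus S(v)$ and $S(x_\lambda(y))\setminus S(v)$ have at most $p/5$ elements.*

**Proof.** Let $E=E_\lambda(v;y)\le\theta p$. For $\lambda\le\nu\le2^\ell\lambda$, define
$$\mathcal B_\nu=\{x:\ |S(x)\setminus S(v)|\le p/5,\ \ P_\nu(x)-P_\nu(v)\le2^{-9}p\nu^2\}.$$
Any two points satisfying the first condition obey (5), since $p/4+2p/5\le p$. The set $\mathcal B_\nu$ contains $v$ and is closed. It is bounded by (10).

*Invariance.* Let $x\in\mathcal B_\nu$ and $x^+=T_\nu(x)$. By (10), $N_\nu(x)\le p/64+16E$. Hence
$$\|y-Ax\|^2\le2(N_\nu(x)+E)\nu^2<s\nu^2/4.$$
Inequality (4) and Lemma 2 now give
$$|S(x^+)\setminus S(v)|\le\frac2\nu\sum_{i\notin S(v)}\sigma_i(x)+\frac{4\|y-Ax\|^2}{\nu^2}\le8(N_\nu(x)+E)\le\frac p5.$$
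So (5) applies to $x^+-x$, and $P_\nu(x^+)$ is at most the minimum of (6) at level $\nu$. Thus $P_\nu(x^+)\le P_\nu(x)$, with strict inequality unless $x^+=x$. In particular, $x^+\in\mathcal B_\nu$.

*Contraction.* Let $x'\in\mathcal B_\nu$. On the segment from $x$ to $x'$, the function $P_\nu$ is $1/(2\kappa)$-strongly convex. Evaluate (6) at $x+\alpha(x'-x)$, with $\alpha=1/(3\kappa)$. This gives
$$P_\nu(x^+)\le(1-\alpha)P_\nu(x)+\alpha P_\nu(x')+\Big(\frac{\alpha^2}2-\frac{\alpha(1-\alpha)}{4\kappa}\Big)\|x-x'\|^2.$$
The last term is nonpositive, so
$$P_\nu(x^+)-P_\nu(x')\le\Big(1-\frac1{3\kappa}\Big)\big(P_\nu(x)-P_\nu(x')\big).\tag{13}$$

*Starting point.* Put $\tau=5C\kappa\lambda$, $x^0=\mathbb{LT}_\tau(\hat x)$ and $\nu=2^\ell\lambda$. Lemma 3 gives $\|\hat x-v\|\le\tau\sqrt E$. By (3), $|S(x^0)\setminus S(v)|\le E\le p/5$. Limited shrinkage gives $\|x^0-\hat x\|\le\tau\sqrt s$, so $\|x^0-v\|\le2\tau\sqrt s$. Therefore
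$$N_\nu(x^0)\le\frac{4s\tau^2}{\nu^2}+\frac{2\sqrt2\,s\tau}\nu\le\frac{4s\tau}{\nu}\le2^{-10}p.$$
By (10), $x^0\in\mathcal B_\nu$.

*Halving the level.* Start in $\mathcal B_\nu$ with $\nu\ge2\lambda$, and make $\lceil15\kappa\rceil$ steps. By (13) with $x'=v$, the resulting point satisfies
$$P_\nu(x)-P_\nu(v)\le e^{-5}2^{-9}p\nu^2\le\theta p\nu^2.$$
By (10), $N_\nu(x)\le24\theta p$, and so $N_{\nu/2}(x)\le96\theta p$. Since $98\theta\le2^{-9}$, the upper bound in (10) gives $x\in\mathcal B_{\nu/2}$. By induction, Step 3 runs inside $\mathcal B_\lambda$.

*The limit.* Let $\bar x$ minimize $P_\lambda$ on $\mathcal B_\lambda$. Strict descent shows that $\bar x$ is LT-stationary. By (7), (5) and (13),
$$\frac{\|\tilde x-\bar x\|^2}{4\kappa}\le P_\lambda(\tilde x)-P_\lambda(\bar x)\le e^{-t/(3\kappa)}(2^{-9}p+2E)\lambda^2.$$
Here we used $P_\lambda(v)-P_\lambda(\bar x)\le2E\lambda^2$, from (10). This proves (12) with $\bar x$ in place of $x_\lambda(y)$.

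It remains to bound the defect of $\bar x$. Since $P_\lambda(\bar x)\le P_\lambda(v)$, we have $N_\lambda(\bar x)\le16E$. Put $h=\bar x-v$ and $u=\sigma(\bar x)-\sigma(v)$. Each of the first two terms of $E_\lambda(\bar x;y)$ is at most twice the corresponding term for $v$, plus $2\|Ah\|^2/\lambda^2$.

In the three cases of Lemma 5, $\psi(\sigma_i(\bar x)/\lambda)$ is at most
$$\psi_i+\frac{|u_i|}\lambda,\qquad\psi_i,\qquad2\psi_i+\frac{2\kappa u_i^2}{Q^2\lambda^2},$$
respectively. Also $2\kappa\|u\|^2/Q^2\le\|Ah\|^2$. Therefore
$$E_\lambda(\bar x;y)\le2E+5N_\lambda(\bar x)\le82E\le2^{-9}p.$$
By Lemma 4, $\bar x$ is the only such stationary point. In particular, it does not depend on $v$. □

### 4.3. Stability and convergence rate analysis

If $\lambda_j$ is regular for $y$, put
$$x_j(y)=x_{\lambda_j}(y),\qquad g_j(y)=\chi\big(E_{\lambda_j}(x_j(y);y)\big).$$
Otherwise put $g_j(y)=0$. These quantities do not involve $\hat x$.

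**Lemma 6.**

1. *If $z\in\Sigma_s$, $Q^j\ge Q\|y-Az\|$ and $\Gamma_{\lambda_j}(z)\le2^{-26}p$, then $g_j(y)=1$.*
2. *Let $d(y)>0$, and let $j_0$ be as in Algorithm 1. No level with $j<j_0$ is regular, and $g_j(y)=1$ for some $j\le j_0+M+1$.*

**Proof.** In part 1, the residual term of the defect is at most $s/Q^2\le2^{-26}p$. So $z$ is a witness with defect at most $2^{-25}p$. By (11), the defect of $x_j(y)$ is at most $\theta p/4$, and $g_j(y)=1$.

For part 2, suppose that a level with $j<j_0$ is regular. Then (8) gives
$$d(y)\le\sqrt\kappa\,Q^j\le C\sqrt\kappa\,d(y)/Q<d(y),$$
which is impossible.

Next, for every $a\ge0$ we have $\sum_{j\in\mathbb Z}\psi(a/\lambda_j)\le4\kappa$. Indeed, at most two arguments lie in $(\kappa,2Q)$, and those not exceeding $\kappa$ sum to at most $2\kappa$. A minimizer $z$ of (1) therefore satisfies
$$\sum_j\Gamma_{\lambda_j}(z)\le4\kappa s.$$
One of the $M$ indices $j_0+2,\dots,j_0+M+1$ has $\Gamma_{\lambda_j}(z)\le4\kappa s/M\le2^{-26}p$. Part 1 applies to that index. □

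**Lemma 7.** *Suppose that $|S(x)\cup S(x')|\le s+p$ and $E_{\lambda_j}(x;y)\le s$. With $\Delta=\|x-x'\|+\|y-y'\|$,*
$$\big|\chi(E_{\lambda_j}(x;y))-\chi(E_{\lambda_j}(x';y'))\big|\le Q^{2-j}\Delta.$$

**Proof.** The claim is trivial if $\Delta>Q^j=\lambda_j\sqrt s$. Otherwise, each of the two squared terms of the defect changes by at most $3\sqrt s\,\Delta/\lambda_j$. The term $\Gamma_{\lambda_j}$ changes by at most $\sqrt{2s}\,\Delta/\lambda_j$. Since $\chi$ is $(2^{18}/p)$-Lipschitz, the difference is at most $2^{21}(s/p)Q^{-j}\Delta\le Q^{2-j}\Delta$. □

We now define the decoder. If $d(y)=0$, let $W(y)$ be the unique $z\in\Sigma_s$ with $Az=y$. If $d(y)>0$, let $j^*$ be the least index with $g_{j^*}(y)=1$. Starting from $b_{j^*}=x_{j^*}(y)$, set
$$b_j=(1-g_j(y))\,b_{j+1}+g_j(y)\,x_j(y)\tag{14}$$
for decreasing $j$, with $b_j=b_{j+1}$ when $g_j(y)=0$. By Lemma 6 this sequence is eventually constant, and we let $W(y)$ be its final value. Put
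$$D=\mathbb S\circ W.$$

**Theorem 1.** *Let Assumption 1 hold and let $C\ge2$. The map $D:\mathbb R^m\to\Sigma_{s+p}$ depends only on $A,s,p,\kappa,C$, and has the following properties.*

1. *$D(Az)=z$ for every $z\in\Sigma_s$.*
2. *$\|D(y)-D(y')\|\le Q^{M+10}\|y-y'\|$ for all $y,y'$.*
3. *For every $y$ and every $C$-approximate solution, the output of Algorithm 1 is within $Q^{M+8}e^{-t/(6\kappa)}d(y)$ of $D(y)$.*

*Here $Q^{M+10}=(C\omega)^{O(\omega)}$. For $0<\varepsilon<1$, accuracy $\varepsilon d(y)$ takes*
$$O\big(\kappa\omega^2\log(C\omega)+\kappa\omega\log(1/\varepsilon)\big)$$
*applications of $A$ and $A^T$.*

**Proof.** Part 1 holds by definition, and so does part 3 when $d(y)=0$.

*A perturbation estimate.* Let $d(y)>0$, and let $\hat x$ be a $C$-approximate solution. A weight equal to one in (14) erases all earlier values. By Lemma 6, we therefore obtain $W(y)$ by starting (14) from $\hat x$ and running through $j=j_0+M+1,\dots,j_0-1$.

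At every regular level in this range, Lemma 3 gives
$$\|x_j(y)-\hat x\|\le C\kappa Q^j\le Q^{M+2}\hat d.$$
By convexity, the same bound holds for every $b_j$. In particular,
$$\|W(y)-\hat x\|\le Q^{M+2}\hat d.\tag{15}$$

Run a second recursion from $\hat x$ over the same range, with points $x_j'$ and weights $g_j'\in[0,1]$. Suppose that, for each $j$, either $g_j=g_j'=0$, or $\lambda_j$ is regular for $y$ and
$$\|x_j-x_j'\|\le\xi Q^j,\qquad|g_j-g_j'|\le\xi Q^2.\tag{16}$$
The identity
$$b_j-b_j'=(1-g_j')(b_{j+1}-b_{j+1}')+g_j'(x_j-x_j')+(g_j-g_j')(x_j-b_{j+1})$$
shows that each step increases the distance by at most $3Q^{M+4}\xi\hat d$. There are $M+3$ steps, and $3(M+3)\le Q^2$. So the final values differ by at most
$$Q^{M+6}\,\xi\,\hat d.\tag{17}$$

*Part 3.* Take for the second recursion the one computed by Algorithm 1, with weight zero at $j_0-1$. Put $\xi=\sqrt\kappa\,e^{-t/(6\kappa)}$.

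If $\lambda_j$ is not regular, then $\tilde g_j=0$, since otherwise $\tilde x_j$ would be a witness. If $\lambda_j$ is regular and $\|\tilde x_j\|_0\le s+p/4$, then Proposition 1 and Lemma 7 give (16).

In the remaining case, $\lambda_j$ is regular and $\|\tilde x_j\|_0>s+p/4$, so $\tilde g_j=0$. Suppose that $g_j>0$. Then $x_j$ has defect below $\theta p/2$, and Lemma 4 gives $\|x_j\|_0\le s+2\theta p$. Thus $x_j$ is itself a witness. Proposition 1 with this witness gives
$$\|\tilde x_j\|_0\le s+2\theta p+p/5\le s+p/4,$$
a contradiction. Hence $g_j=0$ as well.

Now apply (17), use $\sqrt\kappa\,\hat d\le Qd(y)$, and apply $\mathbb S$. This proves part 3. Accuracy $\varepsilon d(y)$ is reached at
$$t=\big\lceil6\kappa\big((M+8)\ln Q+\ln(1/\varepsilon)\big)\big\rceil.$$
Each of the $M+2$ levels uses $O(\ell\kappa+t)$ products, which gives the stated count.

*Part 2.* We show that every $y$ has a neighborhood on which
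$$\|W(y')-W(y)\|\le Q^{M+9}\|y'-y\|.\tag{18}$$
A pointwise bound of this kind extends along segments to all pairs of points. Applying $\mathbb S$ then gives part 2.

First let $y=Az$ with $z\in\Sigma_s$, and let $z'$ minimize (1) for $y'$. By (15), or trivially if $d(y')=0$, we have $\|W(y')-z'\|\le Q^{M+2}d(y')$. Also $d(y')\le\|y'-y\|$ and $\|z'-z\|\le2\sqrt\kappa\|y'-y\|$. This gives (18).

Now let $d(y)>0$, and take for $\hat x$ a minimizer of (1), so that $\hat d=d(y)$. For $y'$ close enough to $y$, the point $\hat x$ is also $C$-approximate for $y'$. The corresponding index $j_0'$ is $j_0$ or $j_0-1$. Hence the range used above also produces $W(y')$.

We may assume that $\|y-y'\|\le\frac14\lambda_j\sqrt{\theta p}$ throughout this range. If $g_j(y)>0$, then
$$\sqrt{E_{\lambda_j}(x_j(y);y')}\le\sqrt{\theta p/2}+\tfrac14\sqrt{\theta p}\le\sqrt{\theta p}.$$
So $x_j(y)$ is a witness for $y'$. The same holds with $y$ and $y'$ exchanged. Thus, for each $j$, either both weights vanish or the level is regular for both data vectors.

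In the second case, Lemmas 4 and 7 apply with $\Delta\le(1+2\sqrt\kappa)\|y-y'\|$. Since $Q^j\ge d(y)/Q^2$, they give (16) with $\xi=Q^3\|y-y'\|/d(y)$. Then (17) yields (18). □

Lemma 1 and Theorem 1 give contributions 1–3 of the introduction, with $\omega=\kappa$, $2\kappa$ and $64\kappa_0^2$ in the three cases of the lemma.

**Corollary 1.** *Consider a family of operators satisfying (2) with a known uniform bound on $\kappa$, for vectors or for matrices. Count real arithmetic operations and singular value decompositions. The following are equivalent.*

1. *The family has polynomial-time robust decoders with a uniform constant.*
2. *It has decoders that are exact on $\Sigma_s$, are uniformly Lipschitz, and can be evaluated to accuracy $\varepsilon d(y)$ in time polynomial in the dimensions and $\log(1/\varepsilon)$.*

**Proof.** Let $R$ be robust with constant $C_0$, and let $z$ minimize (1). Then
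$$\|\mathbb H_sR(y)-z\|\le2\|R(y)-z\|\le2C_0d(y).$$
So $\mathbb H_sR(y)$ is a $(2+2C_0)$-approximate solution, and Theorem 1 applies. Conversely, evaluating an exact $B$-Lipschitz decoder to accuracy $d(y)/2$ gives a robust decoder with constant $B+1$. □

For signals with few entries near the noise level, the error constant is polynomial.

**Proposition 2.** *Under the hypotheses of Theorem 1, let $z\in\Sigma_s$ and $\eta=\|y-Az\|$. Suppose that at most $2^{-26}p/\kappa$ nonzero values $\sigma_i(z)$ are smaller than $2Q^3\eta/\sqrt s$. Then $\|D(y)-z\|\le Q^3\eta$.*

**Proof.** If $d(y)=0$, use (5). Otherwise choose $j$ with $Q\eta\le Q^j<Q^2\eta$. By Lemma 6(1), $g_j(y)=1$. So $W(y)$ is a convex combination of points $x_i(y)$ with $i\le j$. By (9), each is within $\kappa Q^2\eta$ of $z$. Applying $\mathbb S$ completes the proof. □

## 5. Worst-case examples

We now show that the exponential dependence on $\kappa$ cannot be removed. A *post-processing* $\Pi$ is a deterministic procedure that receives $y$, an approximate solution $\hat x$ and the parameters. It accesses $A$ only through adaptively chosen products with $A$ and $A^T$. Its other computations are unrestricted, and its output need not be sparse.

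The proof combines a resisting oracle, as in [19], with projections that have a one-dimensional kernel, as in [9,10].

**Theorem 2.** *Consider sparse vectors, with $C\ge2$ and $s\ge\kappa\ge125$. Let $\Pi$ use at most $s/\kappa$ products. Suppose that*
$$\|\Pi(A,y,\hat x)-\Pi(A,y,\hat x')\|\le d(y),\tag{19}$$
$$\|\Pi(A,y,\hat x)-z\|\le B\|y-Az\|,\tag{20}$$
*for every $A$ satisfying (2), every $y$, all $C$-approximate solutions $\hat x,\hat x'$, and every $z\in\Sigma_s$. Then $B\ge C^{\kappa/50}$.*

**Proof.** Put $J=\lfloor\kappa/20\rfloor$, $a=4/\kappa$ and $q=C^{-1/2}$. Split $4s(J+1)$ coordinates into blocks $G_1,\dots,G_{J+1}$ of size $4s$, with indicator vectors $\mathbf 1_j$. Set
$$y=\sum_{j=1}^{J+1}c_j\,a\mathbf 1_j,\qquad c_j=\frac{q^{j-1}}{a\sqrt{4s}}.$$
The part of $y$ on $G_j$ has norm $q^{j-1}$.

*Construction.* Start with $A_0=I$ and $z_0=0$, and write $o_j=\Pi(A_j,y,z_j)$. For $j=1,\dots,J$, let $V_j$ be spanned by $\mathbf 1_j$, by $o_{j-1}$, and by the vectors queried while computing $o_{j-1}$. Then $\dim V_j\le3s/\kappa$.

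Choose a vertex $\zeta_j$ of the nonempty polytope
$$\{\zeta\in[0,1]^{G_j}:\ \zeta-a\mathbf 1_j\perp V_j\},$$
extended by zero outside $G_j$. It has at most $\dim V_j$ fractional entries, and its entries sum to $4sa=16s/\kappa$. Hence $\|\zeta_j\|_0\le19s/\kappa$. Define
$$h_j=\zeta_j-a\mathbf 1_j,\qquad A_j=A_{j-1}-\frac{h_jh_j^T}{\|h_j\|^2},\qquad z_j=z_{j-1}+c_j\zeta_j.$$
Every $z_j$ is $s$-sparse. Since $h_j\perp V_j$, the symmetric matrices $A_j$ and $A_{j-1}$ answer the queries of that run identically. Therefore
$$\Pi(A_j,y,z_{j-1})=o_{j-1}.\tag{21}$$

*Condition (2).* Each $A_j$ is a block-diagonal orthogonal projection, which gives the upper bound. For the lower bound, it suffices to treat $x$ supported on a set $U\subset G_i$ with $i\le j$ and $|U|\le2s$.

The vector $h_i$ equals $-a$ on at least $s$ coordinates outside $U$. Also $\|h_i\|^2\le\|\zeta_i\|^2\le4sa$. Thus
$$\|A_jx\|^2\ge\Big(1-\frac{\|(h_i)_U\|^2}{\|h_i\|^2}\Big)\|x\|^2\ge\frac{sa^2}{4sa}\|x\|^2=\frac{\|x\|^2}{\kappa}.$$

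*Approximate solutions.* Put $r_j^2=\sum_{i=j}^Jq^{2i}$. Since $A_j\zeta_i=a\mathbf 1_i$ for $i\le j$,
$$\|y-A_jz_j\|=r_j,\qquad\|y-A_jz_{j-1}\|=r_{j-1}.$$
Let $d_j$ be the optimal value of (1) for $A_j$. On each block after $G_j$, the matrix $A_j$ is the identity, and an $s$-sparse vector misses at least three quarters of the coordinates. Hence $\frac34r_j^2\le d_j^2\le r_j^2$. As $C\ge2$,
$$r_{j-1}^2\le(C+1)r_j^2\le\tfrac43(C+1)d_j^2\le C^2d_j^2.$$
So both $z_{j-1}$ and $z_j$ are $C$-approximate solutions for $A_j$.

*Conclusion.* By (19) and (21), $\|o_j-o_{j-1}\|\le r_j\le\sqrt2\,q^j$. Summing over $j$ gives $\|o_J-o_0\|<4$.

On the other hand, $o_0\perp h_1$ and $\langle z_J,h_1\rangle=c_1\|h_1\|^2$. By the Cauchy–Schwarz inequality,
$$\|z_J-o_0\|^2\ge c_1^2\|h_1\|^2=\frac{\|\zeta_1\|^2}{4sa^2}-1\ge\frac{4s}{\|\zeta_1\|_0}-1\ge\frac{4\kappa}{19}-1\ge25.$$
Hence $\|o_J-z_J\|\ge1$, while $\|y-A_Jz_J\|=q^J$. By (20), $B\ge C^{J/2}\ge C^{\kappa/50}$. □

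**Remark 1.** Condition (19) is forced on any post-processing that makes every solver continuous. Suppose that $y\mapsto\Pi(A,y,\hat x(y))$ is continuous for every choice of $C$-approximate solutions $\hat x(y)$. Changing that choice at a single $y$ cannot change the value there. So the left side of (19) is zero.

**Remark 2.** For large $s$, Algorithm 1 with $\varepsilon=1/2$ uses at most $s/\kappa$ products and satisfies (19) and (20) with $B=(C\kappa)^{O(\kappa)}$. For $C\ge\kappa\ge125$ and $s$ large, the best possible $B$ in Theorem 2 is therefore $C^{\Theta(\kappa)}$.

## 6. Conclusion

Under the minimal condition $\delta_{2s}<1$, limited shrinkage thresholding sends all $C$-approximate solutions of the sparse or low-rank least squares problem to one common point. That point is a Lipschitz function of the data, with a constant independent of the sparsity and the dimensions. For vectors, an exponential dependence on $\kappa$ is necessary for deterministic, solver-independent post-processing with at most $s/\kappa$ products.

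The theorem does not itself supply the approximate solution, and its numerical constants are far too large for direct use. Two questions remain open. One is whether the exponent $\kappa^2$ for matrices at order $2s$ can be reduced to $\kappa$. The other is whether randomization, several solver calls or full access to $A$ allows a polynomial constant.
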